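# Integrating a regression function under an unknown design: recursive weights and minimax bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the integral of an $s$-Hölder function on $[0,1]^d$ from its values at $n$ independent points. The density of the points is unknown, $t$-Hölder and bounded away from zero, and the values carry Gaussian noise of level $\sigma\in[0,1]$. For $d\ge3$ and $4t(s+t)\ge sd$, in particular for $t\ge d/4$, we prove that the minimax root mean squared error has exact order
$$\tau n^{-1/2}+(\tau/n)^{2(s+t)/(d+2s+2t)},\qquad \tau=\sigma+n^{-s/d}.$$
Given $n$ and the model parameters, this rate is attained by a stochastic approximation scheme that fixes the weight of each response on arrival. For exact evaluations and $d\ge3$, the optimal Monte Carlo rate $n^{-1/2-s/d}$ is attainable without knowing the density if and only if $t\ge d/2$. For exact evaluations and $t<d/2$, nonnegative weights lose a power of $n$ in every dimension.

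**Keywords:** Stochastic approximation, inverse density weighting, Monte Carlo integration, minimax rate

**MSC 2010:** 62G08, 62L20, 65C05

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has an unknown density $f$ on $[0,1]^d$ and $r(x)=\mathbb E(Y\mid X=x)$. The two-time-scale Bernstein estimator of Slaoui and Helali [14] divides each new response by a running estimate of $f$. For a given horizon it is a weighted sum whose $i$th weight depends only on $X_1,\dots,X_i$. We call such weights *recursive*. Its asymptotic variance involves $\mathrm{Var}(Y\mid X)$, whereas division by the true density would give $\mathbb E(Y^2\mid X)$. Learning the design therefore removes part of the sampling error.

We ask how much of this error can be removed, and whether recursive weights can remove as much as any other method. We study the question for
$$I(r)=\int_{[0,1]^d}r(x)\,dx .$$
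Integrals against a known smooth function $\varphi$, such as a Bernstein polynomial, can be estimated by replacing $Y$ with $\varphi(X)Y$. Without noise, the problem is Monte Carlo integration with an unknown sampling density.

Let $s$ and $t$ be the smoothness of $r$ and $f$. For exact evaluations at freely chosen random points, the optimal rate is $n^{-1/2-s/d}$, by Bakhvalov [1]. Independent points with a known law are treated in [7, 8], and small noise in [2]. For an unknown density, the closest work is that of Delyon and Portier [4]. They divide by a leave-one-out kernel estimate and improve on $n^{-1/2}$ when $t>d$, or when $t>3d/4$ after a correction. Their bounds always exceed $n^{-1}$. Other weights that do not use the sampling density appear in [10].

At a fixed noise level, root-$n$ estimation is studied in [5, 11]. Robins et al. [12, 13] found the exponent $2(s+t)/(d+2s+2t)$ for closely related functionals, and we do not claim that regime as new. For exact evaluations and an unknown density, we know of no earlier determination of the minimax rate.

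We determine this rate for $d\ge3$ and $4t(s+t)\ge sd$, uniformly in the noise level. Exact evaluations turn out to behave as if they carried noise of size $n^{-s/d}$. This needs proof, because the decisive observations are very close pairs of points, and such a pair gives an increment of $r$ exactly. We construct alternatives that move both values of a close pair by the same amount, and we hide this displacement in a smooth random function.

We now define the estimator. Divide $[0,1]^d$ into $D_\ell=2^{\ell d}$ dyadic cubes of level $\ell$. Let $V_\ell$ be spanned by the tensor Bernstein polynomials of degree $q$ on each of these cubes. Let $P_\ell$ be the orthogonal projection of $L^2$ onto $V_\ell$, and $K_\ell$ its kernel. The constants $q,\gamma,A$ are specified in Section 2. Let $L$ be the largest integer with
$$N:=A(D_0+\dots+D_L)\le n/5 .$$
Let $\ell(1)\le\dots\le\ell(N)$ list each $\ell\le L$ exactly $AD_\ell$ times, put $\gamma_i=\gamma/D_{\ell(i)}$, and choose a level $J\ge L$. We read five consecutive blocks of $N$ observations, numbered from $1$ to $N$ within each block.

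(i) In each of blocks 1 and 2, estimate $1/f$ by $h_0=0$ and
$$h_i=h_{i-1}+\gamma_i\big[1-h_{i-1}(X_i)K_{\ell(i)}(\cdot,X_i)\big].\tag{1.1}$$
Call the two final values $h$ and $h'$.

(ii) In block 3, accumulate $e=N^{-1}\sum_i[1-h(X_i)K_J(\cdot,X_i)]$.

(iii) In block 4, assign the weights $w_i=W(X_i)/N$, where $W=h+h'e$. Accumulate the deficit $z_0=1-\sum_iw_iK_L(\cdot,X_i)$.

(iv) In block 5, feed the deficit back, running through the levels in reverse. With $j=N+1-i$, set
$$w_i=\gamma_j\,(P_{\ell(j)}z_{i-1})(X_i),\qquad z_i=z_{i-1}-w_iK_L(\cdot,X_i).\tag{1.2}$$

The estimator $\widehat I_n$ is the sum of $w_iY_i$ over blocks 4 and 5. We write $\widetilde I_n$ for the simpler estimator obtained with $W=h$. Both have recursive weights, so the responses enter through one running sum.

The multilevel schedule follows an idea used by Krieg [6], and (1.1) resembles the sieve gradient method of [15]. The term $h'e$ is a second-order correction in the sense of [12], computed on separate blocks as in [11]. Step (iv) is a form of error feedback, as in sigma-delta quantization [3].

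Section 2 lists the assumptions and Section 3 contains the results. Section 4 compares the exponents, and Section 5 records what remains open. The proofs are in Section 6.

## 2 Assumptions and notations

**Definition 1.** For $p>0$, let $p_-$ be the largest integer strictly below $p$. The norm $\|g\|_{C^p}$ is the largest sup norm of a derivative of $g$ of order at most $p_-$, plus the largest $(p-p_-)$-Hölder constant of a derivative of order $p_-$.

Fix $s,t>0$, $d\ge1$ and $M\ge2$.

**(A1)** The pair $(r,f)$ belongs to the class $\mathcal P$ defined by $\|r\|_{C^s}\le M$, $\|f\|_{C^t}\le M$, $f\ge1/M$ and $\int f=1$.

**(A2)** $Y=r(X)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The level $\sigma\in[0,1]$ may depend on $n$.

**(A3)** $q\ge\max(s,t)$ is an integer, $n\ge5A$, and
$$\kappa=(q+1)^{2d},\qquad \gamma=\frac1{6\kappa M^2},\qquad A=\Big\lceil\frac{(d+2q+2)M}{\gamma}\Big\rceil .$$

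**Discussion of the assumptions.**

(i) No periodicity or vanishing is required at the edges of the cube.

(ii) The upper bounds use only $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$.

(iii) The weights of $\widetilde I_n$ are tuned with $n,d,q,M$ alone. For $\widehat I_n$, the choice of $J$ also uses $s,t,\sigma$.

We set
$$\tau_n=\sigma+n^{-s/d},\qquad k_n=\Big(\frac n{\tau_n}\Big)^{\frac{2d}{d+2s+2t}},\qquad \rho_n=\frac{\tau_n}{\sqrt n}+\Big(\frac{\tau_n}n\Big)^{\frac{2(s+t)}{d+2s+2t}}.$$
The last term equals both $k_n^{-(s+t)/d}$ and $\tau_n\sqrt{k_n}/n$. The risks are
$$\mathcal R_n(T)=\sup_{(r,f)\in\mathcal P}\big(\mathbb E(T-I(r))^2\big)^{1/2},\qquad \mathcal R_n^*=\inf_T\mathcal R_n(T),$$
where the infimum runs over all estimators, linear or not.

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $s,t,d,M,q$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^d)$.

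## 3 Main results

Assumptions (A1)–(A3) hold throughout.

**Proposition 1** (Bias and variance). *For every $J\ge L$,*
$$|\mathbb E\widehat I_n-I(r)|\le C\big(D_J^{-(s+t)/d}+n^{-(s+2t)/d}\big),\qquad \mathrm{Var}\,\widehat I_n\le C\tau_n^2D_J/n^2 .$$
*Moreover,*
$$|\mathbb E\widetilde I_n-I(r)|\le Cn^{-(s+t)/d},\qquad \mathrm{Var}\,\widetilde I_n\le C\tau_n^2/n,$$
*and the weights of $\widetilde I_n$ satisfy $\mathbb E\sum_iw_i^2\le C/n$.*

From now on, $J$ is the smallest level with $J\ge L$ and $D_J\ge k_n$.

**Theorem 1** (Minimax rate).

(i) *For all $s,t,d,\sigma$, we have $\mathcal R_n(\widehat I_n)\le C(\rho_n+n^{-(s+2t)/d})$.*

(ii) *If $d\ge3$, or $t\ge d/2$, or $\sigma\ge n^{-s/d}$, then $\mathcal R_n^*\ge c\rho_n$.*

(iii) *If one of the conditions in (ii) holds and $4t(s+t)\ge sd$, then*
$$\mathcal R_n^*\asymp\mathcal R_n(\widehat I_n)\asymp\rho_n .$$

**Proposition 2** (Rough designs). *For all $d$ and $\sigma$, and every integer $m$ with $1\le m\le d/(2t)$,*
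$$\mathcal R_n^*\ge c\,n^{-\frac{(m+1)(s+mt)}{m(d+2t)}} .$$

Take $m=\lfloor t^{-1/2}\rfloor$ and let $t\to0$. This exponent tends to $s/d$, whereas for $\sigma=0$ the exponent of $\rho_n$ has a strictly larger limit. Some restriction on $t$ is therefore necessary in Theorem 1(iii).

Call weights *stable* if $\mathbb E\sum_iw_i^2\le B/n$ for every admissible $f$, with $B$ fixed.

**Theorem 2** (Nonnegative or stable weights). *Let $T=\sum_iw_iY_i$, where the weights are functions of the whole design $X_1,\dots,X_n$. If they are nonnegative, or if they are stable, then for all $s,t,d,\sigma$,*
$$\mathcal R_n(T)\ge c\big(\tau_nn^{-1/2}+n^{-(s+t)/d}\big).$$
*In the stable case $c$ also depends on $B$. The stable recursive estimator $\widetilde I_n$ attains this order.*

The lower bound covers every rule $n^{-1}\sum_iY_i/\widehat f_i(X_i)$ with positive density estimates computed from the design.

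**Corollary 1** (Exact evaluations). *Let $\sigma=0$.*

(i) *If $t\ge d/2$, then $\mathcal R_n^*\asymp\mathcal R_n(\widetilde I_n)\asymp n^{-1/2-s/d}$.*

(ii) *If $t<d/2$, and either $d\ge3$ or $s<d/2$, then $n^{1/2+s/d}\mathcal R_n^*$ grows at least like a positive power of $n$.*

(iii) *If $t<d/2$, $d\ge3$ and $4t(s+t)\ge sd$, then*
$$\mathcal R_n^*\asymp\mathcal R_n(\widehat I_n)\asymp n^{-\frac{2(s+t)(s+d)}{d(d+2s+2t)}} .$$

(iv) *If $t<d/2$, then in every dimension the risk of any rule with nonnegative weights exceeds $\mathcal R_n(\widehat I_n)$ by a factor growing at least like a positive power of $n$.*

## 4 Numerical comparison

Table 1 evaluates the exponents for $\sigma=0$. An entry $\alpha$ stands for the rate $n^{-\alpha}$. The entries come from the formulas above and involve no simulation.

| $(d,s,t)$ | Stable weights | Minimax, unknown $f$ | Bakhvalov's rate |
|---|---|---|---|
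| $(3,1,1)$ | $2/3$ | $16/21$ | $5/6$ |
| $(4,1,1)$ | $1/2$ | $5/8$ | $3/4$ |
| $(4,1,2)$ | $3/4$ | $3/4$ | $3/4$ |
| $(5,3,2)$ | $1$ | $16/15$ | $11/10$ |

Table 1: Optimal exponents for exact evaluations.

For example, when $r$ and $f$ are Lipschitz in dimension four, nonnegative weights cannot improve on $n^{-1/2}$. Signed recursive weights reach $n^{-5/8}$, and no estimator has a better rate.

## 5 Concluding remarks

In the range of Theorem 1(iii), fixing each weight on arrival costs nothing in the rate. If the horizon is unknown and $\sigma$ is fixed, one can restart at times $2^j$ and report the last completed run. This keeps the rates and uses a second register for the responses. The scheme stores $O(n)$ coefficients that describe the design, and its constants have not been tuned for practice.

The exact minimax rate is not determined here when $4t(s+t)<sd$, or when $d\le2$, $t<d/2$ and $\sigma<n^{-s/d}$. We also leave open the data-driven choice of $J$, and whether nonnegative weights attain the bound of Theorem 2.

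## 6 Auxiliary results and mathematical developments

For a cube $Q$ of level $\ell$, put $|g|_Q^2=D_\ell\int_Qg^2$. The kernel $K_\ell(x,y)$ vanishes unless $x$ and $y$ lie in the same cube. The Legendre basis and Taylor's formula give
$$K_\ell(x,x)\le\kappa D_\ell,\qquad |P_\ell g(x)|\le\sqrt\kappa\,|g|_Q\ \ (x\in Q),\qquad \|g-P_\ell g\|_\infty\le C2^{-\ell p}\|g\|_{C^p}\tag{6.1}$$
for $p\in\{s,t\}$.

Consider the recursion
$$u_0=0,\qquad u_i=u_{i-1}+\gamma_iG_i,\qquad G_i=\nu+(Z_i-u_{i-1}(X_i))K_{\ell(i)}(\cdot,X_i),\tag{6.2}$$
in the two cases
$$(\nu,Z_i,u,p,v)=(1,0,1/f,t,1)\qquad\text{and}\qquad(\nu,Z_i,u,p,v)=(0,Y_i,r,s,\sigma).$$
The first case is (1.1). In both cases $\|u\|_{C^p}\le C$. Put $v_\ell=v+2^{-\ell p}$.

**Lemma 1.** *In both cases, for every $g\in L^2$,*
$$\|\mathbb Eu_N-u\|_\infty\le C2^{-Lp},\qquad \sup_x\mathbb E(u_N(x)-u(x))^2\le Cv_L^2,\qquad \mathrm{Var}\langle u_N,g\rangle\le\frac{Cv_L^2}{n}\|g\|^2 .$$

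**Lemma 2.** *Let $\widehat r$ be the value $u_N$ in the second case of (6.2), computed from block 5 read backwards. Then*
$$\widehat I_n=\int\widehat r+\frac1N\sum_{\text{block }4}W(X_i)\big(Y_i-\widehat r(X_i)\big).$$
*The same identity holds for $\widetilde I_n$ with $W=h$.*

**Lemma 3.** (i) *We have $\mathcal R_n^*\ge c\tau_nn^{-1/2}$.*

(ii) *Suppose that under two priors on $\mathcal P$ the integral $I(r)$ has means $\mu$ and $-\mu$, and variances at most $Cn^{-1-2s/d}$. If the two laws of the data are within $1/4$ in total variation, then $\mathcal R_n^*\ge c|\mu|$.*

For a polynomial $P(y)=\sum_\alpha P_\alpha y^\alpha$, put $|P|_*=\sum_\alpha2^{|\alpha|}|P_\alpha|$. This norm is submultiplicative.

**Lemma 4.** *Let $d\ge3$ and let $y_1\ne y_2$ lie in $[0,1]^d$. For almost every $y\in[0,1]^d$ there is a polynomial $p_y$ such that*
$$p_y(y_1)=p_y(y_2)=1,\qquad p_y(y)=0,\qquad \int_{[0,1]^d}|p_y|_*^2\,dy\le C,$$
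*where $C$ depends only on $d$.*

### 6.1 Proof of Lemma 1

The definition of $L$ gives $D_L\asymp N\asymp n$. By (A3),
$$\lambda:=e^{-\gamma A/M}\le2^{-d-2q-2}.$$

During level $\ell$, put $\Delta_i=u_i-P_\ell u\in V_\ell$. Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ observations. In both cases $\nu+(\mathbb E(Z_i\mid X_i=\cdot)-u)f=0$, so
$$\mathbb E_{i-1}G_i=P_\ell\big(f(u-u_{i-1})\big)=-P_\ell(f\Delta_{i-1})+P_\ell\big(f(u-P_\ell u)\big).\tag{6.3}$$
The operator $T_ig=g-\gamma_iP_\ell(fg)$ on $V_\ell$ is self-adjoint and acts cube by cube. Its spectrum lies in $[0,1-\gamma_i/M]$. Hence, for each cube $Q$ of level $\ell$,
$$|\mathbb E\Delta_i|_Q\le(1-\gamma_i/M)|\mathbb E\Delta_{i-1}|_Q+C\gamma_i2^{-\ell p}.\tag{6.4}$$

Next, $|K_\ell(\cdot,X_i)|_Q^2\le\kappa D_\ell^2\mathbb 1_{\{X_i\in Q\}}$ and $\mathbb E((Z_i-P_\ell u(X_i))^2\mid X_i)\le Cv_\ell^2$. Therefore
$$\mathbb E_{i-1}|G_i|_Q^2\le3\kappa MD_\ell|\Delta_{i-1}|_Q^2+CD_\ell v_\ell^2 .$$
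By (6.3) and Young's inequality,
$$2D_\ell\int_Q\Delta_{i-1}\,\mathbb E_{i-1}G_i\le-\frac3{2M}|\Delta_{i-1}|_Q^2+Cv_\ell^2 .$$
Since $3\kappa MD_\ell\gamma_i=1/(2M)$, expanding the square gives
$$\mathbb E|\Delta_i|_Q^2\le(1-\gamma_i/M)\,\mathbb E|\Delta_{i-1}|_Q^2+C\gamma_iv_\ell^2 .\tag{6.5}$$

Over a complete level, the product of the factors $1-\gamma_i/M$ is at most $\lambda$. Passing to a child cube multiplies $|\cdot|_Q^2$ by at most $2^d$, and $\|P_{\ell+1}u-P_\ell u\|_\infty\le C2^{-\ell p}$. Let $a_\ell$ and $b_\ell$ be the maxima over $Q$ of $|\mathbb E\Delta_i|_Q$ and $\mathbb E|\Delta_i|_Q^2$ at the end of level $\ell$. Then (6.4) and (6.5) give
$$a_{\ell+1}\le2^{d/2}\lambda a_\ell+C2^{-\ell p},\qquad b_{\ell+1}\le2^{d+1}\lambda b_\ell+Cv_\ell^2 .$$
We have $a_0,b_0\le C$, $p\le q$ and $v_\ell\le2^qv_{\ell+1}$. By induction, $a_\ell\le C2^{-\ell p}$ and $b_\ell\le Cv_\ell^2$. Together with (6.1), this proves the first two assertions. By (6.5), the second moment bound also holds at intermediate times, so
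$$\mathbb E\big((Z_i-u_{i-1}(X_i))^2\mid X_i\big)\le Cv_{\ell(i)}^2 .\tag{6.6}$$

For the third assertion, (6.3) gives the martingale decomposition
$$u_N-\mathbb Eu_N=\sum_{i=1}^N\gamma_i\Phi_i(G_i-\mathbb E_{i-1}G_i),\qquad \Phi_i=T_N\cdots T_{i+1}.$$
The deterministic map $\Phi_i:V_{\ell(i)}\to V_L$ has $L^2$ norm at most $\lambda^{L-\ell(i)}$. Put $g_i=\Phi_i^*P_Lg\in V_{\ell(i)}$. Then
$$\langle\Phi_iG_i,g\rangle=\nu\int g_i+(Z_i-u_{i-1}(X_i))g_i(X_i).$$
Orthogonality of the martingale increments and (6.6) yield
$$\mathrm{Var}\langle u_N,g\rangle\le C\|g\|^2\sum_{\ell=0}^L\frac{v_\ell^2}{D_\ell}\lambda^{2(L-\ell)}\le C\|g\|^2\frac{v_L^2}{D_L},$$
because $2^{d+2q}\lambda^2\le1/2$. ∎

### 6.2 Proof of Lemma 2

With $j=N+1-i$, the backward recursion is
$$u_j=u_{j-1}+\gamma_j(Y_i-u_{j-1}(X_i))K_{\ell(j)}(\cdot,X_i).$$
By (1.2), and since $u_{j-1}\in V_L$,
$$\langle z_{i-1},u_j\rangle=\langle z_{i-1},u_{j-1}\rangle+w_i(Y_i-u_{j-1}(X_i))=\langle z_i,u_{j-1}\rangle+w_iY_i .$$
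Summing over $i$ gives $\sum_{\text{block }5}w_iY_i=\langle z_0,\widehat r\rangle$. By the definition of $z_0$, this equals $\int\widehat r-\sum_{\text{block }4}w_i\widehat r(X_i)$. ∎

### 6.3 Proof of Lemma 3

We use the following convention in all the lower bounds. Suppose we are given $k$ disjoint cubes of side $\delta$ and a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$. Let $\psi_j$ be its translated and dilated copy on cube $j$, with the same height. Put
$$a=c_0\delta^t,\qquad b=c_0\delta^s .$$
For a sufficiently small constant $c_0\le1/2$, scaling shows that all pairs $(r,f)$ constructed below belong to $\mathcal P$ and satisfy $1/2\le f\le3/2$.

(i) Take $f=1$. For $\sigma>0$, the laws under $r=0$ and $r=\sigma/\sqrt n$ have Kullback–Leibler divergence $1/2$, which gives the bound $c\sigma/\sqrt n$.

The other term is Bakhvalov's argument. Partition the unit cube into $k\asymp n$ equal cubes with $k\ge2n$. Take $\psi\ge0$ and $r=b\sum_j\eta_j\psi_j$ with independent uniform signs. At least $k/2$ cubes contain no observation, so the posterior variance of $I(r)$ is at least $cb^2/k\asymp n^{-1-2s/d}$.

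(ii) Let $V^2=Cn^{-1-2s/d}$ be the variance bound. If $|\mu|\le6V$, apply (i). Otherwise, under each prior, $I(r)$ is within $|\mu|/2$ of its mean with probability at least $7/8$. The test based on the sign of an estimator errs with probability at least $3/8$ under one of the priors. Under that prior, the estimation error is at least $|\mu|/2$ with probability at least $1/4$. ∎

### 6.4 Proof of Lemma 4

Put $z_2=|y_2-y_1|$. Write $x=y_1+z(x)(y_2-y_1)/z_2+x^\perp$, with $x^\perp$ orthogonal to $y_2-y_1$. For $y^\perp\ne0$, define
$$R_y(x)=\frac{x^\perp\cdot y^\perp}{|y^\perp|}+\operatorname{sign}\big(z(y)(z(y)-z_2)\big)\,z(x)(z(x)-z_2).$$
This polynomial vanishes at $y_1$ and $y_2$, satisfies $|R_y|_*\le C$, and has
$$R_y(y)=|y^\perp|+|z(y)(z(y)-z_2)|.$$
Set $p_y=1-R_y/R_y(y)$. Use cylindrical coordinates, with $\omega=|y^\perp|$. Since $d\ge3$, we have $\omega^{d-2}\le C\omega$, so
$$\int\frac{dy}{R_y(y)^2}\le C\int_{-\sqrt d}^{\sqrt d}\int_0^{\sqrt d}\frac{\omega\,d\omega\,dz}{(\omega+|z(z-z_2)|)^2}\le C\int_{-\sqrt d}^{\sqrt d}\log\Big(1+\frac{\sqrt d}{|z(z-z_2)|}\Big)dz\le C .\qquad∎$$

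### 6.5 Proof of Proposition 1

Put $g=r-\widehat r$, $\bar g=\mathbb Eg$, $\bar h=\mathbb Eh=\mathbb Eh'$ and $\Delta=1-f\bar h$. By Lemma 1,
$$\|\bar g\|_\infty\le Cn^{-s/d},\qquad\|\Delta\|_\infty\le Cn^{-t/d},\qquad \sup_x\mathbb Eg(x)^2\le C\tau_n^2,\qquad\sup_x\mathbb Eh(x)^2\le C.$$
Given $h$, the variable $e(x)$ has mean $P_J(1-fh)(x)$ and variance at most $N^{-1}\int h(y)^2K_J(x,y)^2f(y)\,dy$. Since $D_J\ge cn$ and $h'$ is independent of $e$, (6.1) gives
$$\sup_x\mathbb Ee(x)^2+\sup_x\mathbb EW(x)^2\le CD_J/n .$$

*Variance.* We integrate out the five independent blocks in the order 4, 5, 2, 3, 1 and add the expected conditional variances.

- **Block 4.** By Lemma 2, it contributes at most $MN^{-1}\mathbb E\int W^2(g^2+\sigma^2)\le C\tau_n^2D_J/n^2$. The conditional mean of $\widehat I_n-I(r)$ is $\langle g,fW-1\rangle$.
- **Block 5.** By Lemma 1, it contributes at most $C\tau_n^2\,\mathbb E\|fW-1\|^2/n\le C\tau_n^2D_J/n^2$. It replaces $g$ by $\bar g$.
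- **Block 2.** It enters through $\langle h',\bar gfe\rangle$ and contributes at most $C\,\mathbb E\|\bar gfe\|^2/n\le C\tau_n^2D_J/n^2$. It replaces $h'$ by $\bar h$.
- **Block 3.** Put $\phi=P_J(\bar gf\bar h)$, so that $\|\phi\|\le C\tau_n$. The block enters through $-N^{-1}\sum_ih(X_i)\phi(X_i)$ and contributes at most $C\tau_n^2/n$.
- **Block 1.** It enters through $\langle h,f(\bar g-\phi)\rangle$ and contributes at most $C\tau_n^2/n$.

This proves the variance bound for $\widehat I_n$.

*Bias.* After the five steps we are left with
$$\mathbb E\widehat I_n-I(r)=\langle\bar g,-\Delta+(1-\Delta)P_J\Delta\rangle=-\langle\bar g,\Delta-P_J\Delta\rangle-\int\bar g\,\Delta\,P_J\Delta .$$
The last integral is $O(n^{-(s+2t)/d})$. Since $\mathbb E\widehat r\in V_L\subset V_J$, the preceding inner product equals $\langle r-P_Jr,\Delta-P_J\Delta\rangle$.

On a cube $Q$ of level $L$, the polynomial $\bar h$ differs from a Taylor polynomial of $1/f$ by at most $C2^{-Lt}$. Scaling and the equivalence of norms on polynomials give $\|\bar h\|_{C^t(Q)}\le C$, and hence $\|\Delta\|_{C^t(Q)}\le C$. Applying (6.1) cube by cube gives $\|\Delta-P_J\Delta\|_\infty\le C2^{-Jt}$. The inner product is therefore $O(2^{-J(s+t)})$.

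For $\widetilde I_n$ we have $\sup_x\mathbb EW(x)^2\le C$. Only blocks 4, 5 and 1 contribute, each by at most $C\tau_n^2/n$, and the bias is $-\langle\bar g,\Delta\rangle$. Finally, the weights of $\widetilde I_n$ do not depend on $r$ or $\sigma$. Taking $r=0$ and $\sigma=1$ gives $\mathbb E\sum_iw_i^2=\mathrm{Var}\,\widetilde I_n\le C/n$. ∎

### 6.6 Proof of Theorem 1

Part (i) follows from Proposition 1, because $k_n\le D_J\le C(n+k_n)$. The condition $4t(s+t)\ge sd$ is equivalent to
$$s+2t\ge\frac{2(s+t)(s+d)}{d+2s+2t}.$$
Since $\tau_n\ge n^{-s/d}$, it implies $n^{-(s+2t)/d}\le\rho_n$. Thus (iii) follows from (i) and (ii).

We prove (ii). If $k_n\le n$, then $\rho_n\le2\tau_n/\sqrt n$ and Lemma 3(i) suffices. This includes the case $t\ge d/2$. Assume from now on that $k_n>n$. We write $H^2$ for the squared Hellinger distance.

**Step 1: the priors.** Let $m_0=\lceil n^{1/d}\rceil$ and $m_1=\lceil(k_n/n)^{1/d}\rceil$. Partition the unit cube into $m_0^d$ equal *large cubes*. The *core* of a large cube is the concentric cube of half its side. Partition each core into $m_1^d$ equal *small cubes*. There are $k=(m_0m_1)^d\asymp k_n$ small cubes, and $k\ge n$. Apply the convention of Section 6.3 to them, with $\int\psi=0$.

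On each large cube, in local coordinates $y\in[0,1]^d$, define
$$\Gamma=g_0\,\chi(y)\sum_{\alpha\in\mathbb N^d}2^{-|\alpha|}\xi_\alpha y^\alpha .$$
Here $\chi$ is smooth, compactly supported in the open cube, and equal to one on the core. The coefficients $\xi_\alpha$ are independent, also across cubes, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The series converges uniformly with all its derivatives. We can therefore fix $g_0\asymp n^{-s/d}$ so that $\|\Gamma\|_{C^s}\le1$ surely.

Let $\vartheta\in\{-1,1\}$ index the prior. Independently of $\Gamma$, draw independent pairs $(\eta_j,\zeta_j)$, one for each small cube. The variable $\eta_j$ is a uniform sign, and given $\eta_j$ the variable $\zeta_j$ has density $(1+\vartheta\eta_j\zeta)/2$ on $[-1,1]$. Put
$$F(x,\zeta)=\zeta-\tfrac x2(1-\zeta^2),$$
$$f=1+a\sum_j\eta_j\psi_j,\qquad r=\Gamma+\sum_j\frac{b\psi_j}{1-a^2\psi_j^2}\,F(\vartheta a\psi_j,\zeta_j).$$
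Each $\zeta_j$ is marginally uniform, so $I(r)$ has mean $-\vartheta\mu$, where
$$\mu=\frac{ab}3\sum_j\int\frac{\psi_j^2}{1-a^2\psi_j^2}\ge c\,ab .$$
Its variance is at most $C(g_0^2/n+b^2/k)\le Cn^{-1-2s/d}$. For fixed $c_0$ we have $ab\asymp k_n^{-(s+t)/d}\asymp\rho_n$. By Lemma 3(ii), it remains to show that the two laws $\mathbb P_\vartheta$ of the data are close when $c_0$ is small.

**Step 2: reduction to a shift on close pairs.** The design $\mathbf X=(X_1,\dots,X_n)$ has the same law under both priors. Its likelihood factorizes over the small cubes. Given $\mathbf X$, the pairs $(\eta_j,\zeta_j)$ thus remain independent of each other and of $\Gamma$.

Put $\bar\eta_j=\mathbb E(\eta_j\mid\mathbf X)$. The conditional density of $\zeta_j$ is $(1+\vartheta\bar\eta_j\zeta)/2$, and its distribution function is $(1+F(\vartheta\bar\eta_j,\zeta))/2$. Hence the variables $U_j=F(\vartheta\bar\eta_j,\zeta_j)$ are conditionally independent and uniform on $[-1,1]$.

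For $X_i$ in the small cube $j$, put $x_i=a\psi_j(X_i)$. Then
$$Y_i=\Gamma(X_i)+\varepsilon_i+\frac ba\,\frac{x_i}{1-x_i^2}\,U_j+v_i,\qquad v_i=\vartheta\,\frac{b(1-\zeta_j^2)}{2a}\cdot\frac{x_i(\bar\eta_j-x_i)}{1-x_i^2}.\tag{6.7}$$
Outside the cores, $Y_i=\Gamma(X_i)+\varepsilon_i$, and we set $v_i=0$. Let $\mathbb Q$ be the law obtained by deleting every $v_i$ from (6.7). It does not depend on $\vartheta$.

Let $\mathcal I_j$ be the set of indices of the points in the small cube $j$. Bayes' formula gives
$$\frac{x_i(\bar\eta_j-x_i)}{1-x_i^2}=\mathbb E\Big(\frac{\eta_jx_i}{1+\eta_jx_i}\,\Big|\,\mathbf X\Big)=\frac1{\mathcal Z_j}\sum_{\substack{i\in S\subset\mathcal I_j\\|S|\text{ even}}}\ \prod_{l\in S}x_l,$$
where
$$\mathcal Z_j=\tfrac12\prod_{l\in\mathcal I_j}(1+x_l)+\tfrac12\prod_{l\in\mathcal I_j}(1-x_l)\ge2^{-|\mathcal I_j|}.$$

Call two indices a *close pair* if their points lie in the same small cube. The indicator vector of each even set $S$ above is a sum of indicators of disjoint close pairs. There are at most $2^{|\mathcal I_j|}$ such sets, and each product has modulus at most $a^2$. Hence, on a large cube $Q$ containing $N_Q$ observations,
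$$(v_i)_{X_i\in Q}=\sum_{\{i,i'\}\text{ close in }Q}c_{ii'}\mathbb 1_{\{i,i'\}},\qquad |c_{ii'}|\le4^{N_Q}ab .\tag{6.8}$$

For fixed $\vartheta$, the vector $v$ is a function of $(\mathbf X,U)$. By convexity, $H^2(\mathbb P_\vartheta,\mathbb Q)$ is at most the expected squared Hellinger distance between the conditional law of $(\Gamma(X_i)+\varepsilon_i)_i$ and its translate by $v$.

**Step 3: absorbing the shift.** Suppose first that $\sigma<n^{-s/d}$. Then $d\ge3$ and $g_0\asymp\tau_n$. Let $y_l$ be the local coordinates of the points in $Q$. For a close pair $\{i,i'\}$, let $p_y^{ii'}$ be the polynomial of Lemma 4 associated with $y_i,y_{i'}$. By (6.8),
$$\Pi_Q=\sum_{\{i,i'\}}c_{ii'}\prod_{l\ne i,i':\,X_l\in Q}p^{ii'}_{y_l}$$
takes the value $v_l$ at every sample point $y_l$ of $Q$. So does $\chi\Pi_Q$, because $\chi=1$ wherever $v_l\neq0$.

The translation by $v$ is therefore produced by adding $2^{|\alpha|}(\Pi_Q)_\alpha/g_0$ to each $\xi_\alpha$. The density of $\xi_\alpha$ has a Lipschitz, compactly supported square root, so translating it by $x$ costs at most $Cx^2$ in $H^2$. By data processing and subadditivity over independent coordinates,
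$$H^2(\mathbb P_\vartheta,\mathbb Q)\le Cg_0^{-2}\,\mathbb E\sum_Q|\Pi_Q|_*^2 .$$
There are at most $4^{N_Q}$ close pairs in $Q$, so the Cauchy–Schwarz inequality gives
$$|\Pi_Q|_*^2\le64^2(ab)^2\sum_{\{i,i'\}}\ \prod_{l\ne i,i':\,X_l\in Q}64\,|p^{ii'}_{y_l}|_*^2 .$$

Condition on $f$, so that the design points are independent. A given pair is close with probability at most $C/k$. Given its two positions, the other $n-2$ points contribute independent factors, equal to one for points outside $Q$. By Lemma 4, each factor has mean at most $1+Cm_0^{-d}\le1+C/n$. Consequently $\mathbb E\sum_Q|\Pi_Q|_*^2\le C(ab)^2n^2/k$.

Suppose now that $\sigma\ge n^{-s/d}$, so that $\sigma\asymp\tau_n$. Conditioning on $\Gamma$ and translating the Gaussian noise gives $H^2(\mathbb P_\vartheta,\mathbb Q)\le C\sigma^{-2}\mathbb E\sum_iv_i^2$. The same count, with every $|p^{ii'}_{y_l}|_*$ replaced by one, gives $\mathbb E\sum_iv_i^2\le C(ab)^2n^2/k$ in every dimension.

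In both cases,
$$H^2(\mathbb P_\vartheta,\mathbb Q)\le C\,\frac{(ab)^2n^2}{\tau_n^2k}\le Cc_0^4,$$
with $C$ independent of $c_0$. For small $c_0$, the laws $\mathbb P_1$ and $\mathbb P_{-1}$ are within $1/4$ in total variation. ∎

### 6.7 Proof of Proposition 2

We use moment matching, as in [9]. Partition the unit cube into
$$k=\big\lceil n^{(m+1)/(m(d+2t))}\big\rceil^d$$
equal cubes. Since $2mt\le d$, we have $k\ge n$. Choose two bumps $\psi,\varphi$ as in Section 6.3, with $\psi\ge0$, $\int\varphi=0$, and $\varphi=1$ on the support of $\psi$.

Let $\Lambda$ be the Legendre polynomial of degree $m$, so that $|\Lambda|\le1$ on $[-1,1]$. Draw independent pairs $(\eta_j,\zeta_j)$, with $\eta_j$ uniform on $[-1,1]$ and $\zeta_j\in\{-1,1\}$, and set
$$\mathbb E(\zeta_j\mid\eta_j)=\frac{\vartheta\Lambda(\eta_j)}{2(1+a\eta_j)},\qquad f=1+a\sum_j\eta_j\varphi_j,\qquad r=b\sum_j\zeta_j\psi_j .$$
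Rodrigues' formula and integration by parts give
$$\int_{-1}^1\frac{\Lambda(\eta)}{1+a\eta}\,d\eta=\Big(-\frac a2\Big)^m\int_{-1}^1\frac{(1-\eta^2)^m}{(1+a\eta)^{m+1}}\,d\eta .$$
Thus $I(r)$ has opposite means under the two priors, of modulus at least $cba^m$. Its variance is at most $Cb^2/k\le Cn^{-1-2s/d}$.

The design has the same law under both priors. Given the design, the $\zeta_j$ are independent, with means $\vartheta\bar\zeta_j$, say. The sign $\zeta_j$ affects the responses only if some point lies in the support of $\psi_j$. Such a point contributes the likelihood factor $1+a\eta_j$, which cancels the denominator of $\mathbb E(\zeta_j\mid\eta_j)$.

If that cube contains $N_j$ points, the remaining factors form a polynomial in $\eta_j$ of degree at most $N_j-1$. Only its terms of degree at least $m$ survive integration against $\Lambda$, and the normalizing constant is at least $2^{-N_j}$. Therefore $|\bar\zeta_j|\le4^{N_j}a^m\mathbb 1_{\{N_j>m\}}$ for these cubes. It follows that
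$$H^2(\mathbb P_1,\mathbb P_{-1})\le2a^{2m}\sum_j\mathbb E\big(16^{N_j}\mathbb 1_{\{N_j>m\}}\big)\le2a^{2m}k\binom n{m+1}\Big(\frac{24}k\Big)^{m+1}\Big(1+\frac{24}k\Big)^n\le Cc_0^{2m}.$$
For small $c_0$, Lemma 3(ii) gives $\mathcal R_n^*\ge ck^{-(s+mt)/d}$. ∎

### 6.8 Proof of Theorem 2

Proposition 1 gives the assertion about $\widetilde I_n$, and Lemma 3(i) gives the first term of the lower bound. For the second term we may assume $\sigma=0$, since independent centred noise can only increase the risk of a linear rule.

Partition the unit cube into an even number $k$ of equal cubes. We take $k\asymp n$ and $k\ge C_1n$, with $C_1>1$ to be chosen. Take $\psi\ge0$, and let $\eta$ be uniform on the sign vectors with $\sum_j\eta_j=0$. Put
$$\xi=\sum_j\eta_j\psi_j,\qquad f=1+a\xi,\qquad r=b\xi/f .$$
Since $\int\xi=0$, we have $I(r)=-ab\int\xi^2/f\le-c_1ab$, where $c_1=\frac23\int\psi^2$.

Fix $i$. Let $\mathbb P'$ and $\mathbb E'$ refer to the posterior given the other $n-1$ design points, and let $N_j'$ count those points in cube $j$. On balanced sign vectors, this posterior is proportional to $\exp(\sum_j\lambda_j\eta_j)$, where
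$$0\le\lambda_j=\sum_{l\ne i}\operatorname{artanh}(a\psi_j(X_l))\le2aN_j' .$$
Choose a cube $j_0$ with $N'_{j_0}=0$. Exchanging the signs $\eta_j$ and $\eta_{j_0}$ shows that
$$\mathbb E'(\eta_j-\eta_{j_0})=2\,\mathbb P'(\eta_j\ne\eta_{j_0})\tanh\lambda_j\in[0,4aN_j'] .$$
Summing over $j$ gives $-4an/k\le\mathbb E'\eta_{j_0}\le0$. Hence $-4an/k\le\mathbb E'\eta_j\le4aN_j'$.

If $X_i$ lies in cube $j$, Bayes' formula now gives
$$\bar r_i:=\mathbb E(r(X_i)\mid\mathbf X)=\frac{b\psi_j(X_i)\,\mathbb E'\eta_j}{\mathbb E'f(X_i)}\in\Big[-\frac{8abn}k,\ 8abN_j'\Big].$$
The bias averaged over the prior is at least $c_1ab+\mathbb E\sum_iw_i\bar r_i$.

For nonnegative weights we may assume $\mathbb E\sum_iw_i\le2$ for every admissible $f$. Otherwise the error at $r\equiv1$ exceeds one. Then $\mathbb E\sum_iw_i\bar r_i\ge-16abn/k$.

For stable weights, binomial moments give $\mathbb E\bar r_i^2\le C(ab)^2n/k$. The Cauchy–Schwarz inequality then gives $|\mathbb E\sum_iw_i\bar r_i|\le Cab\sqrt{Bn/k}$.

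In either case, for large $C_1$ the averaged bias is at least $c_1ab/2\ge cn^{-(s+t)/d}$. ∎

### 6.9 Proof of Corollary 1

Part (i) follows from Proposition 1 and Lemma 3(i), and part (iii) is Theorem 1(iii). For $t<d/2$,
$$\frac{s+t}d<\frac{2(s+t)(s+d)}{d(d+2s+2t)}<\frac12+\frac sd .$$
The right inequality and Theorem 1(ii) prove (ii) for $d\ge3$. For $s<d/2$, use Proposition 2 with $m=1$. Its exponent $2(s+t)/(d+2t)$ is below $1/2+s/d$ because $(d-2s)(d-2t)>0$. Finally, the left inequality, Theorem 1(i) and Theorem 2 prove (iv). ∎
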